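# Overlay Smoothing: Efficient Message-Interception Certificates Beyond the Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-interception smoothing certifies Graph Neural Networks (GNNs) against adversaries that control entire nodes. If adversarial messages reach the target with probability at most $\Delta$, the known certificate requires a gap of more than $2\Delta$ between the two most likely classes. It therefore certifies nothing once $\Delta\ge 1/2$. We introduce overlay smoothing, which uses the same GNN and smoothing distribution, requires only a gap of $2\Delta-\Delta^2+\varepsilon$, and makes a number of forward passes that does not depend on the size of the graph. For fixed depth and accuracy, one variant runs in time polynomial in $1/(1-\Delta)$, and a second uses only $\tilde O((1-\Delta)^{-2})$ forward passes. The threshold is optimal as a function of $\Delta$, and the number of passes is optimal among non-adaptive rules up to polylogarithmic factors. Independent Monte-Carlo samples cannot give such a guarantee, and attaining the best threshold of each individual graph is NP-hard.

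## 1 Introduction

A GNN classifies a node from the messages it receives, so a few adversarial nodes in its receptive field may change the prediction. Scholten et al. (2022) counter this by deleting edges and masking nodes at random and taking a majority vote. Their main theorem bounds the change of every class probability by $\Delta$, the worst-case probability that an adversarial message survives. A prediction is thus certified if its gap $\gamma$ to the runner-up satisfies $\gamma>2\Delta$. They point out that this caps the certifiable radius however confident the model is, and they leave stronger gray-box certificates open.

An elementary unique-decoding argument (Section 2) shows that the perturbed graph still *determines* the clean prediction when $\gamma>2\Delta-\Delta^2$. That argument does not say how to find the prediction. Trying all sets of $\rho$ suspects among $n$ nodes means about $n^\rho$ hypotheses, each tested on samples most of which may be corrupted.

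Can the prediction be recovered efficiently? We show that it can, without identifying any adversarial node. We draw a few very sparse masks and run the GNN on their *overlays*. Each overlay has exactly the original smoothing distribution. Together they are indexed by a small Boolean cube in which the uncorrupted points form a decreasing set, and minimum cuts in this cube reveal the clean class.

Our contributions are:

- A certificate for $\gamma\ge 1-(1-\varepsilon)(1-\Delta)^{2+\varepsilon}$, for every graph and every message-passing GNN. For fixed depth and $\varepsilon$, the classifier runs in time polynomial in $1/(1-\Delta)$. The graph size enters only through the cost of a forward pass (Theorem 2a).
- A certificate for $\gamma\ge 1-(1-\varepsilon)(1-\Delta)^2$ with a nearly optimal number of forward passes (Theorem 2b).
- Lower bounds on the threshold, on the number of passes and on independent sampling, and a hardness result for graph-specific thresholds (Theorems 3 and 4).

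## 2 Preliminaries and Background

**Threat model.** Fix a graph structure, a target node $v$, and a $k$-layer message-passing GNN $f$ with $C\ge2$ classes. Each layer may be an arbitrary function of a node's representation and the multiset of its neighbors' representations. The ball $\mathcal B_\rho(G)$ contains the graphs obtained from $G$ by arbitrarily changing the features of at most $\rho$ nodes of an attack surface $W$. For example, $W$ may contain all nodes, or all nodes beyond some distance from $v$.

**Message-interception smoothing.** Independently, each edge is deleted with probability $p_d\in[0,1)$, and the features of each node are replaced by a fixed token with probability $p_a\in[0,1)$. We view edges and nodes as *switches*, where switch $i$ is off with probability $p_i\in\{p_d,p_a\}$. Let $I$ be the set of switches with $p_i>0$. All others stay on.

A *mask* is a vector $z\in\{0,1\}^I$, with $1$ meaning on, and $G[z]$ is the masked graph. For $x\ge0$, let $\mu_x$ be the product distribution under which $z_i=0$ with probability $p_i^x$. Then $\mu=\mu_1$ is the smoothing distribution. Define
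$$p_y(G)=\Pr_{z\sim\mu}[f_v(G[z])=y],\qquad y^*=g_v(G)=\arg\max_y p_y(G),\qquad \gamma(G)=p_{y^*}(G)-\max_{y\ne y^*}p_y(G).$$

**Clean masks.** A *route* from a node $w$ consists of the switches in $I$ that belong to $w$ and to the edges of one simple path of length at most $k$ from $w$ to $v$. For $w=v$ the path is empty. A route has at most $\kappa=k+1$ switches.

For a node set $B$, let $D_B$ be the set of masks in which no route from $B$ is entirely on. This set is *decreasing*, meaning closed under turning switches off. If $G$ and $G'$ differ only on $B$, then
$$f_v(G[z])=f_v(G'[z])\qquad\text{for all } z\in D_B. \tag{1}$$
This is the interception condition of Scholten et al. (2022, Lemma 1). It holds because a feature travels along at most one retained edge per layer.

Let $\Delta_\rho$ be the maximum of $1-\mu(D_B)$ over $B\subseteq W$ with $|B|\le\rho$. Throughout, $\Delta<1$ is any known upper bound on $\Delta_\rho$ that does not depend on the features, for example the multiplicative bound of Scholten et al. We write
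$$s=1-\Delta.$$
Since $s>0$, all routes from attackable sets are nonempty.

**The existing certificate.** Theorem 1 of Scholten et al. (2022) states that $|p_y(G)-p_y(G')|\le\Delta_\rho$ for all $y$ and all $G'\in\mathcal B_\rho(G)$. Their Corollary 1 concludes that $g_v$ is robust if $\gamma(G)>2\Delta_\rho$.

For the majority vote, the resulting cap is real. Suppose $f$ predicts class 2 exactly when some special feature arrives, and that feature is absent from $G$. Then $\gamma(G)=1$, but the vote can be flipped as soon as $\Delta_\rho>1/2$.

**Unique decoding.** Harris' inequality (1960) states that $\nu(U\cap D)\ge\nu(U)\nu(D)$ for decreasing sets $U,D$ under any product distribution $\nu$ on a finite Boolean cube. Hence $\Delta_{2\rho}\le2\Delta-\Delta^2$.

If two graphs with different majority classes have intersecting balls, the theorem above with budget $2\rho$ shows that their gaps sum to at most $2\Delta_{2\rho}$. So all graphs with gap above $\Delta_{2\rho}$ that could have produced a given $G'$ have the same majority class. This is the usual half-distance argument of coding theory, and we do not claim it as new. Our subject is how to compute that class.

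## 3 Overlay Smoothing for Graph Neural Networks

Given accuracy parameters $\tau\in(0,1/20)$ and $\beta\in(0,1]$, set
$$\delta=\frac{\beta}{12\kappa},\quad \sigma=(1-\tau)^2s^{1+\beta/2},\quad t=\Big\lceil\frac3{\delta^2}\ln\frac1{\tau\sigma^2}\Big\rceil,\quad m=\Big\lceil\frac{4t}{\delta\tau^2}\Big\rceil,\quad \theta=\frac{(1+\delta)t}{m}. \tag{2}$$
These numbers depend on the graph and the budget only through $s$.

**Sheets and overlays.** Draw independent masks $Z_1,\dots,Z_m\sim\mu_{1/t}$, which we call *sheets*. The coordinatewise OR of $j$ sheets has distribution $\mu_{j/t}$, so the OR of $t$ sheets has distribution $\mu$.

A *selection* is a vector $\xi\in\{0,1\}^m$, and $|\xi|$ is its number of ones. If $|\xi|\ge t$, let $z(\xi)$ be the OR of the first $t$ selected sheets and put $F_G(\xi)=f_v(G[z(\xi)])$. If $|\xi|<t$, let $F_G(\xi)$ be a blank label $\bot$. We write $\nu_a$ for the distribution that selects each sheet independently with probability $a$, and $\nu=\nu_\theta$.

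**Comparing two classes.** For classes $y\ne y'$, define the loss of a label $u$ by
$$\ell_{y,y'}(u)=1-\mathbf 1[u=y]+\mathbf 1[u=y'].$$
Note that $\ell_{y,y'}\ge0$ and $\ell_{y,y'}+\ell_{y',y}=2$. Class $y$ may propose a decreasing set $U$ of selections that it claims are uncorrupted. It earns a reward for the size of $U$ and pays for the dissent inside $U$:
$$S_{y,y'}(G)=\max_{U\in\mathcal U}\Big[\,2(1-\tau)\sigma\,\nu(U)-\sum_{\xi\in U}\hat\nu(\xi)\,\ell_{y,y'}(F_G(\xi))\Big]. \tag{3}$$
We consider two choices of $\mathcal U$ and $\hat\nu$.

- **Cut variant.** $\mathcal U$ contains all decreasing subsets of $\{0,1\}^m$, and $\hat\nu=\nu$.
- **Sampled variant.** $\mathcal U$ contains the sets $\{\xi:\text{no }T\in\mathcal T\text{ is entirely selected}\}$, where $\mathcal T$ ranges over the families of nonempty sets of at most $\kappa$ sheets. Thus $|\mathcal U|\le2^{m^\kappa}$. The distribution $\hat\nu$ is the empirical distribution of $N$ selections drawn from $\nu$, independently of each other and of the sheets, where
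$$N=\Big\lceil\frac{m^\kappa+\ln(1/\tau)}{2\tau^2\sigma^2}\Big\rceil .$$

**Smoothed classifier.** Let $V_{y,y'}(G)$ be $(S_{y,y'}(G)-S_{y',y}(G))/(2\sigma^2)$ clipped to $[-1,1]$. We define $h_v(G)$ as the class $y$ with $\mathbb E\,V_{y,y'}(G)>0$ for all $y'\ne y$. Since $V_{y,y'}=-V_{y',y}$, there is at most one such class. If there is none, we set $h_v(G)=g_v(G)$.

## 4 Provable Robustness Certificates for Overlay Smoothing

Fix an attacked set $B\subseteq W$ with $|B|\le\rho$, and write $D=D_B$, so $\mu(D)\ge s$. Let $\bar z(\xi)$ be the OR of *all* selected sheets, and define the set of clean selections
$$\tilde D=\{\xi:\bar z(\xi)\in D\}.$$
The main difficulty is to show that $\tilde D$ is almost as large as $D$ for most draws of the sheets. We have only $O(\ln(2/s))$ sheets for fixed $k,\tau,\beta$, while the routes may be numerous and overlap arbitrarily.

First, because routes are short, slightly denser masks are still clean with comparable probability.

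**Lemma 1 (Denser masks).** *The function $x\mapsto\mu_x(D)$ is nonincreasing, and $\mu_x(D)\ge\mu(D)^{x^\kappa}$ for all $x\ge1$.*

Second, the measure of $\tilde D$ is rarely much smaller than its expectation at a slightly higher selection rate.

**Lemma 2 (Lower tail).** *Let $c\ge1$, $0<c\theta<1$ and $\theta/(1-c\theta)\le\theta'<1$. Then for every $a\in(0,1)$,*
$$\Pr\big[\nu_\theta(\tilde D)\le a\,\mathbb E\,\nu_{\theta'}(\tilde D)\big]\le a^c,$$
*where probability and expectation are over the sheets.*

Proofs in Appendix A. With the parameters (2), the two lemmas give the following.

**Proposition 1 (Clean selections).** *In both variants $\tilde D\in\mathcal U$. Moreover, $\nu(|\xi|<t)\le\tau\sigma^2$ and $\Pr[\nu(\tilde D)<\sigma]\le\tau$.*

Proof in Appendix A. We can now state the certificate.

**Theorem 1 (Multi-class certificate).** *Suppose $\gamma(G)\ge1-(1-20\tau)s^{2+\beta}$, and let $y^*=g_v(G)$. In both variants,*
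$$\mathbb E\,V_{y^*,y}(G')\ge9\tau\qquad\text{for all }y\ne y^*\text{ and all }G'\in\mathcal B_\rho(G).$$
*In particular, $h_v(G')=h_v(G)=g_v(G)$.*

*Proof sketch* (Proof in Appendix A). Class $y^*$ can propose $\tilde D$, where it meets little dissent. By Harris' inequality, about a $\sigma$-fraction or more of any set proposed by a competitor is clean. The dissent on this part cancels the competitor's reward. $\square$

## 5 Efficient Overlay Smoothing Certificates

**Evaluating the smoothed classifier.** Given an input graph and a significance level $\alpha$, we run $R=\lceil\tau^{-2}\ln(C/\alpha)\rceil$ independent rounds. Each round has three steps:

1. Draw the sheets and, in the sampled variant, the selections.
2. Evaluate $F$ on the support of $\hat\nu$.
3. Compute all $V_{y,y'}$. The cut variant solves (3) by a minimum cut, and the sampled variant enumerates $\mathcal U$.

We return the class whose average $V$ against every other class is positive, and abstain if there is none.

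We count forward passes and further operations, with real arithmetic and Bernoulli draws at unit cost. Preparing the masks takes time $O(m|I|)$ per pass and is counted with the pass.

**Theorem 2 (Main result).** *Let $\varepsilon,\alpha\in(0,1)$, $s=1-\Delta$ and $L=\ln(e/s)$. In each case below, every $G'\in\mathcal B_\rho(G)$ satisfies $h_v(G')=g_v(G)$, and the algorithm run on $G'$ returns this class with probability at least $1-\alpha$.*

*(a) Polynomial time. Suppose*
$$\gamma(G)\ge1-(1-\varepsilon)(1-\Delta)^{2+\varepsilon},$$
*and use the cut variant with $\tau=\varepsilon/20$ and $\beta=\varepsilon$. It makes $(2/s)^{O(k^3/\varepsilon^6)}\ln(C/\alpha)$ forward passes and $C^2(2/s)^{O(k^3/\varepsilon^6)}\ln(C/\alpha)$ further operations.*

*(b) Few forward passes. Suppose*
$$\gamma(G)\ge1-(1-\varepsilon)(1-\Delta)^{2},$$
*and use the sampled variant with $\tau=\varepsilon/40$ and $\beta=\varepsilon/(2L)$. It makes $s^{-2}(2kL/\varepsilon)^{O(k)}\ln(C/\alpha)$ forward passes and $C^2\exp\big((2kL/\varepsilon)^{O(k)}\big)\ln(C/\alpha)$ further operations.*

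*All implied constants are absolute. Both conditions hold whenever $\gamma(G)\ge2\Delta-\Delta^2+\varepsilon$.*

Proof in Appendix B. For $\varepsilon<\Delta^2$, both thresholds are strictly below $2\Delta$. They are also below $1$ for every $\Delta<1$.

**Estimating the gap.** The hypothesis of Theorem 2 concerns only the class probabilities under $\mu$. The usual Clopper–Pearson bounds from independent samples therefore apply unchanged.

**Corollary 1.** *Let $\underline\gamma$ be an estimate with $\Pr[\underline\gamma\le\gamma(G)]\ge1-\alpha$. Certify $h_v$ on $\mathcal B_\rho(G)$ whenever $\underline\gamma$ meets the relevant condition of Theorem 2. Then a false certificate is issued with probability at most $\alpha$.*

Indeed, by Theorem 2 a false certificate requires $\underline\gamma>\gamma(G)$.

## 6 Discussion

**Limits on thresholds and forward passes.** Fix $\rho\ge1$ and probabilities with $q=(1-p_a)(1-p_d)\in(0,1)$. Consider a star with center $v$ whose $n$ leaves form the attack surface, and take $\Delta=\Delta_\rho=1-(1-q)^\rho$.

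A *non-adaptive rule* receives $G'$ and chooses $N$ masks from any joint distribution. It learns $f_v(G'[z])$ for these masks and nothing else about $f$, and then outputs a class. It *attains* $\gamma_0$ if it outputs $g_v(G)$ with probability at least $2/3$ for all one-layer GNNs, all $G$ with $\gamma(G)\ge\gamma_0$, and all $G'\in\mathcal B_\rho(G)$. Our algorithms are non-adaptive.

**Theorem 3 (Lower bounds).** *Fix $\gamma_0\in(0,1]$. For all sufficiently large $n$:*

1. *If $\gamma_0<2\Delta-\Delta^2$, no rule attains $\gamma_0$, even with full knowledge of $f$.*
2. *If $\gamma_0<1$, every non-adaptive rule attaining $\gamma_0$ has $N\ge\frac16(1-\Delta)^{-2}$.*
3. *If $\Delta\ge1/2$, every rule attaining $\gamma_0$ whose masks are independent draws from $\mu$ has $N>\frac12\log_2n$.*

Proof in Appendix C. Parts 1 and 2 show that Theorem 2b is optimal up to $\varepsilon$ in its threshold and, for fixed $k,\varepsilon,C,\alpha$, up to powers of $L$ in its number of passes. Part 3 explains why we correlate the masks: for $\Delta\ge1/2$, no aggregation of ordinary Monte-Carlo samples has a cost independent of the graph size.

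**Limits on graph-specific thresholds.** On a particular graph, the unique-decoding threshold $\Delta_{2\rho}$ may be smaller than $2\Delta-\Delta^2$. In general it cannot be approached efficiently.

**Theorem 4 (Hardness).** *There are a constant $c_0>0$ and a fixed three-layer GNN such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm does the following. Given $(G',v,W,\rho,p_a,p_d)$, where $G'\in\mathcal B_\rho(G)$ for a directed graph $G$ with $\gamma(G)\ge\Delta_{2\rho}+c_0$, it returns $g_v(G)$ with probability at least $2/3$.*

Proof in Appendix C. The promise forces $1-\Delta_\rho\ge c_0$, so the hardness does not come from clean samples being rare.

**Limitations of our certificates.** Our constants are large, so the results are complexity guarantees and not a practical implementation. The classifier $h$ is tuned to $\Delta$. It agrees with the majority vote on certified inputs, but may differ from it on other clean inputs. We do not know whether polynomial time and $\tilde O(s^{-2})$ passes can be achieved simultaneously, or whether adaptive rules need fewer passes.

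## 7 Numerical Evaluation

We ran no experiments, but the certification conditions can be compared directly. For $p_d=0$ and $p_a=0.85$, a setting used by Scholten et al. (2022), we take $\Delta=1-0.85^\rho$. The largest certified budgets are:

| Gap $\gamma$ | 0.5 | 0.8 | 0.9 | 0.98 | 0.999 |
|---|---|---|---|---|---|
| Scholten et al. (2022) | 1 | 3 | 3 | 4 | 4 |
| Theorem 2b, $\varepsilon=0.01$ | 2 | 4 | 7 | 12 | 21 |

## 8 Related Work

**Certificates for GNNs.** Message-interception smoothing extends randomized ablation (Levine and Feizi, 2020). Later certificates still require most votes to be unaffected by the adversary:

- Hierarchical smoothing (Scholten et al., 2023) with ablation requires $p_{y^*}-\Delta>1/2$.
- Node-aware bi-smoothing (Lai et al., 2024a) requires an interception probability above $1/2$.
- The collective certificate of Lai et al. (2024b) is built on the condition $\gamma>2\Delta$.
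- AGNNCert (Li and Wang, 2025) tolerates a number of affected subgraphs of at most half the vote gap.

These works also cover threat models that we do not treat.

**Aggregation beyond the majority vote.** Run-off elections (Rezaei et al., 2023) improve poisoning certificates by changing the voting rule. Two other works are closer to ours. PatchCleanser (Xiang et al., 2022) recovers a label from a minority of clean masked images by examining pairs of masks. We owe to it the idea that two competing explanations must agree where both are clean. It enumerates patch locations, which for us would be sets of $\rho$ nodes.

In differential privacy, Steinke and Steinke (2026) evaluate a black box on overlapping subsets, including unions of parts of a dataset, and aggregate by solving a hitting-set problem. They bound the number of evaluations but not the running time. The proof of Theorem 3.2 uses their device of a function that is uninformative on inputs of the wrong size.

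**Techniques.** Scholten et al. (2022) already use positive association, there to bound $\Delta$. Assembling samples from a few random blocks appears in junta testing (Chakraborty et al., 2011), and a deterministic version appears in finite aggregation (Wang et al., 2022). The proof of Lemma 1 is the random-order argument of Paturi, Pudlák and Zane (1997), adapted to biased bits. The induction in Lemma 2 follows the usual tensorization of reverse hypercontractive inequalities (see Mossel et al., 2013). The last step of Theorem 4 is the selector argument of Selman (1979).

## 9 Conclusion

Message interception can be certified efficiently even when most samples contain adversarial messages. Overlays reduce an arbitrary receptive field to a small cube, where minimum cuts replace the search for adversarial nodes. This lowers the required gap from $2\Delta$ to essentially $2\Delta-\Delta^2$, the best possible threshold in terms of $\Delta$, with a number of forward passes that does not grow with the graph.

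## A Proofs for the Main Certificate (Section 4)

We use the Chernoff bounds for a binomial variable $Y$ with mean $M>0$:
$$\Pr[Y\le M-a]\le e^{-a^2/(2M)}\quad(a\ge0),\qquad \Pr[Y\ge(1+\delta)M]\le e^{-\delta^2M/3}\quad(0\le\delta\le1).$$

**Proof of Lemma 1.** Write $p_i=e^{-\lambda_i}$ and $\Phi(x)=\mu_x(D)$. We have $\Phi(x)>0$ because $D$ contains the all-off mask. Fix $x>0$.

For $z\in D$, call a switch $i$ *blocked* if $z_i=0$ and turning it on gives a mask outside $D$. Let $b(z)$ be the sum of $x\lambda_i$ over the blocked switches. The probability of $D$ is affine in each off-probability $e^{-x\lambda_i}$, and the slope is the probability that switch $i$ decides membership in $D$. The chain rule therefore gives
$$-x\,\Phi'(x)=\sum_{z\in D}\mu_x(z)\,b(z). \tag{4}$$
In particular, $\Phi$ is nonincreasing.

Fix an order $\pi$ of $I$, and generate a mask by visiting the switches in this order. If turning $i$ on would complete a route from $B$ together with the earlier switches that are on, call $i$ *forced* and set it off. Otherwise, draw it from its marginal under $\mu_x$.

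For $z\in D$, let $b_\pi(z)$ be the sum of $x\lambda_i$ over the switches that are forced when all earlier switches agree with $z$. These switches are off in $z$, so the procedure outputs $z$ with probability $\mu_x(z)e^{b_\pi(z)}$. Hence
$$\sum_{z\in D}\mu_x(z)\,e^{b_\pi(z)}\le1 .$$

If $i$ is blocked in $z$, some route from $B$ contains $i$ and has all its other switches on in $z$. Then $i$ is forced whenever it comes last among the switches of this route. For uniformly random $\pi$ this has probability at least $1/\kappa$, so $\mathbb E_\pi b_\pi(z)\ge b(z)/\kappa$.

Apply Jensen's inequality over $\pi$ and $z\sim\mu_x(\cdot\mid D)$, and use (4):
$$1\ge\Phi(x)\exp\Big(\frac{-x\,\Phi'(x)}{\kappa\,\Phi(x)}\Big).$$
For $\psi=-\ln\Phi$ this reads $x\psi'(x)\le\kappa\psi(x)$. So $\psi(x)/x^\kappa$ is nonincreasing, and $\psi(x)\le x^\kappa\psi(1)$ for $x\ge1$. $\square$

**Proof of Lemma 2.** For a positive random variable $Y$, let $\|Y\|=(\mathbb E\,Y^{-c})^{-1/c}$. This functional is monotone and positively homogeneous. It satisfies the reverse Minkowski inequality $\|Y+Y'\|\ge\|Y\|+\|Y'\|$.

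*One sheet.* Let $A$ be a random variable in $[0,1]$. By Bernoulli's inequality and the assumption on $\theta'$,
$$(1-\theta A)^{-c}\le\frac1{1-c\theta A}=1+\frac{c\theta A}{1-c\theta A}\le1+c\theta'A .$$
Since $1+c\theta'\,\mathbb EA\le e^{c\theta'\mathbb EA}\le(1-\theta'\,\mathbb EA)^{-c}$, we get $\|1-\theta A\|\ge1-\theta'\,\mathbb EA$.

Let $H$ be a positive nonincreasing function on masks, $z$ a fixed mask and $Z$ a sheet. Taking $A=1-H(z\vee Z)/H(z)$ yields
$$\big\|(1-\theta)H(z)+\theta H(z\vee Z)\big\|\ge(1-\theta')H(z)+\theta'\,\mathbb E\,H(z\vee Z)=:(PH)(z). \tag{5}$$
The function $PH$ is again positive and nonincreasing.

*All sheets.* Let $\bar z_j(\xi)$ be the OR of the selected sheets among the first $j$. Put $Y_j(H)=\mathbb E_{\xi\sim\nu_\theta}H(\bar z_j(\xi))$, which is a function of $Z_1,\dots,Z_j$. Then
$$Y_j(H)=\mathbb E_{\xi\sim\nu_\theta}\big[(1-\theta)H(\bar z_{j-1}(\xi))+\theta H(\bar z_{j-1}(\xi)\vee Z_j)\big].$$
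Fix $Z_1,\dots,Z_{j-1}$ and take $\|\cdot\|$ with respect to $Z_j$ only. By reverse Minkowski and (5), the result is at least $Y_{j-1}(PH)$. Taking $\|\cdot\|$ over the remaining sheets gives $\|Y_j(H)\|\ge\|Y_{j-1}(PH)\|$. By induction,
$$\|Y_m(H)\|\ge(P^mH)(0)=\mathbb E_{Z}\,\mathbb E_{\xi\sim\nu_{\theta'}}H(\bar z(\xi)).$$

*Conclusion.* Take $H=\mathbf 1_D+\zeta$ with $\zeta>0$. Write $M=\mathbb E\,\nu_{\theta'}(\tilde D)$, which is positive because the empty selection is clean. We have shown that $\|\nu_\theta(\tilde D)+\zeta\|\ge M+\zeta$. Markov's inequality gives
$$\Pr[\nu_\theta(\tilde D)\le aM]\le\Big(\frac{aM+\zeta}{M+\zeta}\Big)^c .$$
Letting $\zeta\to0$ proves the claim. $\square$

**Proof of Proposition 1.** Let $\mathcal T$ be the family of sets of at most $\kappa$ sheets whose OR lies outside $D$. These sets are nonempty. If $\xi\notin\tilde D$, some route from $B$ is on in $\bar z(\xi)$. For each switch of this route, choose a selected sheet in which it is on. This gives an entirely selected member of $\mathcal T$. Conversely, if a member of $\mathcal T$ is entirely selected, then $\xi\notin\tilde D$ because $D$ is decreasing. So $\tilde D\in\mathcal U$ in both variants.

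Under $\nu$, the variable $|\xi|$ is binomial with mean $(1+\delta)t$. Hence
$$\nu(|\xi|<t)\le e^{-\delta^2t/(2(1+\delta))}\le e^{-\delta^2t/3}\le\tau\sigma^2 .$$

Now let $c=\tau^{-2}$ and $\theta'=(1+\delta)\theta$. By (2), $c\theta\le(1+\delta)\delta/4\le\delta/2$. Since $(1+\delta)(1-\delta/2)\ge1$, we have $\theta/(1-c\theta)\le\theta'<1$, so Lemma 2 applies.

Put $x=(1+\delta)^3$. Under $\nu_{\theta'}$, the mean of $|\xi|$ is $(1+\delta)^2t$, so $\nu_{\theta'}(|\xi|>xt)\le e^{-\delta^2t/3}\le\tau$. Also, $x^\kappa\le e^{\beta/4}\le1+\beta/2$. For fixed $\xi$, the mask $\bar z(\xi)$ has distribution $\mu_{|\xi|/t}$. Lemma 1 therefore gives
$$\mathbb E\,\nu_{\theta'}(\tilde D)=\mathbb E_{\xi\sim\nu_{\theta'}}\,\mu_{|\xi|/t}(D)\ge(1-\tau)\,\mu_x(D)\ge(1-\tau)\,s^{1+\beta/2}=\frac{\sigma}{1-\tau}.$$
Lemma 2 with $a=1-\tau$ yields $\Pr[\nu(\tilde D)<\sigma]\le(1-\tau)^{1/\tau^2}\le e^{-1/\tau}\le\tau$. $\square$

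**Proof of Theorem 1.** Fix $G'$ and $y\ne y^*$, and let $B$ be the set of nodes on which $G$ and $G'$ differ. Use the same sheets and selections for both graphs. If $\xi\in\tilde D$ and $|\xi|\ge t$, then $z(\xi)\le\bar z(\xi)$ lies in $D$. If $|\xi|<t$, both labels are blank. So (1) gives
$$F_{G'}=F_G\quad\text{on }\tilde D. \tag{6}$$

*The clean loss.* Let $\eta=\sum_\xi\hat\nu(\xi)\,\ell_{y^*,y}(F_G(\xi))\ge0$. For fixed $\xi$ with $|\xi|\ge t$ we have $z(\xi)\sim\mu$, so the expected loss is $1-p_{y^*}(G)+p_y(G)\le1-\gamma(G)$. A blank has loss $1$. The distribution $\hat\nu$ is independent of the sheets and has mean $\nu$. Hence, by Proposition 1 and the hypothesis,
$$\frac{\mathbb E\,\eta}{\sigma^2}\le\frac{1-20\tau}{(1-\tau)^4}+\tau\le\frac{1-20\tau}{1-4\tau}+\tau\le1-15\tau. \tag{7}$$

*The good event.* Let $\mathcal E$ be the event that $\nu(\tilde D)\ge\sigma$ and
$$\hat\nu(U\cap\tilde D)\ge(1-\tau)\,\nu(U\cap\tilde D)-\tau\sigma^2\qquad\text{for all }U\in\mathcal U. \tag{8}$$
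In the cut variant, (8) always holds. In the sampled variant, fix the sheets and a set $U$, and let $a=\nu(U\cap\tilde D)$. If $a=0$, the inequality is trivial. Otherwise it fails with probability at most
$$\exp\Big(-\frac{N\tau^2(a+\sigma^2)^2}{2a}\Big)\le e^{-2N\tau^2\sigma^2}\le\tau e^{-m^\kappa}.$$
A union bound over $\mathcal U$, together with Proposition 1, gives $\Pr[\mathcal E]\ge1-2\tau$ in both variants.

*The scores on $\mathcal E$.* Choosing $U=\tilde D$ in (3) and using (6) gives
$$S_{y^*,y}(G')\ge2(1-\tau)\sigma^2-\eta .$$
For the competitor, take any $U\in\mathcal U$. Then
$$\begin{aligned}
\sum_{\xi\in U}\hat\nu(\xi)\,\ell_{y,y^*}(F_{G'}(\xi))
&\ge\sum_{\xi\in U\cap\tilde D}\hat\nu(\xi)\big(2-\ell_{y^*,y}(F_G(\xi))\big)\\
&\ge2\,\hat\nu(U\cap\tilde D)-\eta\\
&\ge2(1-\tau)\,\sigma\,\nu(U)-2\tau\sigma^2-\eta .
\end{aligned}$$
The first two steps use (6) and the nonnegativity of the losses. The third uses (8) and Harris' inequality, which gives $\nu(U\cap\tilde D)\ge\sigma\nu(U)$. Hence $S_{y,y^*}(G')\le2\tau\sigma^2+\eta$.

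*Averaging.* On $\mathcal E$, the unclipped value of $V_{y^*,y}(G')$ is at least $1-2\tau-\eta/\sigma^2$. This bound is at most $1$, so it also holds after clipping. Off $\mathcal E$, we have $V_{y^*,y}(G')\ge-1$. In all cases,
$$V_{y^*,y}(G')\ge1-2\tau-\eta/\sigma^2-2\cdot\mathbf 1[\mathcal E\text{ fails}].$$
By (7), the expectation is at least $1-2\tau-(1-15\tau)-4\tau=9\tau$. Since $G\in\mathcal B_\rho(G)$, the conclusion covers $G$ itself. $\square$

## B Proofs of Section 5

**Proof of Theorem 2.** *Correctness.* In (a), the condition is exactly that of Theorem 1. In (b), we have $s^\beta\ge e^{-\varepsilon/2}\ge1-\varepsilon/2$, so
$$(1-20\tau)s^{2+\beta}\ge(1-\varepsilon/2)^2s^2\ge(1-\varepsilon)s^2,$$
and Theorem 1 applies again. By Hoeffding's inequality, the average of $V_{y^*,y}(G')$ over $R$ rounds is nonpositive with probability at most $e^{-R(9\tau)^2/2}\le\alpha/C$. A union bound over $y$ gives the success probability.

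*Cost.* In both cases $R=O(\varepsilon^{-2}\ln(C/\alpha))$. By (2),
$$m=O\big(k^3\beta^{-3}\varepsilon^{-2}\ln(2/(\varepsilon s))\big).$$

In (a), this is $O(k^3\varepsilon^{-6}\ln(2/s))$, and a round makes at most $2^m$ passes. The objective in (3) is a sum of weights over the elements of $U$. The decreasing sets are exactly the vertex sets with no outgoing arc in the digraph whose arcs deselect one sheet. A maximum-weight set of this kind is found by one minimum cut in a network with two additional vertices (Picard, 1976). This takes $2^{O(m)}$ operations for each ordered pair of classes.

In (b), we have $m\le(2kL/\varepsilon)^{O(1)}$ and $\sigma^2\ge(1-\tau)^4e^{-1/2}s^2\ge s^2/2$. A round therefore makes at most $N\le s^{-2}(2kL/\varepsilon)^{O(k)}$ passes. Enumerating $\mathcal U$ takes $2^{O(m^\kappa)}N$ operations per pair of classes. Since $s^{-2}\le e^{2L}$, this is within the stated bound.

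*The additive form.* We have $s^\varepsilon\ge1-\varepsilon\ln(1/s)$ and $s^2(1+\ln(1/s))\le1$. Hence
$$(1-\varepsilon)s^2\ge(1-\varepsilon)s^{2+\varepsilon}\ge s^2-\varepsilon.$$
Since $1-s^2=2\Delta-\Delta^2$, the last claim follows. $\square$

## C Proofs of Section 6

**Proof of Theorem 3.** We use two classes and scalar features. The token and the feature of the center are $0$. Let $G^0$ be the star in which leaf $i$ has feature $i$, and call negative features *flags*. A leaf is *visible* if its edge is kept and it is not masked. This happens independently with probability $q$, and $s=(1-q)^\rho$. A one-layer GNN can compute any function of the set $Q$ of visible leaf features.

*Part 1.* For $j\in\{1,2\}$, obtain $G_j$ from $G^0$ by placing flag $-j$ on the first $2\rho$ leaves. Let $f$ output $1$ if $-1\in Q$, otherwise $2$ if $-2\in Q$, and otherwise the class given by the parity of $|Q|$.

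In $G_j$, a flag is visible with probability $1-s^2$. Given that none is, the two parities differ in probability by $|1-2q|^{n-2\rho}$, which tends to $0$. So for large $n$, the graph $G_j$ has majority class $j$ and gap at least $\gamma_0$. Now split these $2\rho$ leaves into two halves and give one half each flag. The resulting star lies in both balls, and no rule can output both classes on it with probability $2/3$.

*Part 2.* Choose $q'\in(0,q)$ with $(1-q')^{2\rho}\le2s^2$. Let $B_1,B_2$ be uniformly random disjoint sets of $\rho$ leaves. For $j\in\{1,2\}$, define $f^j$ by the first case that applies:

- output $j$ if $Q$ contains a flag;
- output $1$ if $|Q|<q'n$;
- output $j$ if $Q$ avoids $B_1\cup B_2$;
- output $1$ if $Q$ avoids $B_1$, and $2$ otherwise.

Obtain $G_j$ from $G^0$ by placing flags on $B_j$. On $G_j$, the set $Q$ either contains a flag or avoids $B_j$. So $f^j$ outputs $j$ unless fewer than $q'n$ leaves are visible. The gap tends to $1$, and for large $n$ the rule must output $j$ on $G^0$ when the network is $f^j$.

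On $G^0$, the two networks differ only if $|Q|\ge q'n$ and $Q$ avoids $B_1\cup B_2$. The masks are independent of $B_1,B_2$, so each has this property with probability at most $(1-q')^{2\rho}\le2s^2$. The probabilities of output $1$ under $f^1$ and $f^2$ must differ by at least $1/3$. Hence $2s^2N\ge1/3$.

*Part 3.* Name the classes $\pm1$, and let $B$ be a uniformly random set of $\rho$ leaves. Put $u_B(Q)=1$ if $Q$ avoids $B$, and $u_B(Q)=-s/(1-s)$ otherwise. Since $s\le1/2$, we have $|u_B|\le1$. On $G^0$, the variable $u_B$ has mean $0$, and $u_B,u_{B'}$ are independent when $B,B'$ are disjoint.

For $j\in\{\pm1\}$, draw a network $f^j$ as follows. It outputs $j$ if a flag is visible. For each flag-free $Q$, its output is an independent sign with mean $j\,u_B(Q)$, fixed once and for all. Placing flags on $B$ gives a graph with class $j$ and gap $1$. So the rule must output $j$ on $G^0$.

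Suppose $N\le\frac12\log_2n$. Two samples share the same $Q$ with probability at most $N^2(q^2+(1-q)^2)^n=o(1)$. Up to this error in total variation, we may assume that each label $Y_r$ is drawn afresh.

Compare with the null distribution, in which the labels are fair signs independent of the masks. The likelihood ratio is $\mathbb E_B\prod_{r=1}^N(1+jY_ru_B(Q_r))$. Its variance under the null is
$$\mathbb E_{B,B'}\big(1+\mathbb E[u_Bu_{B'}]\big)^N-1\le2^N\Pr[B\cap B'\ne\emptyset]\le\frac{2^N\rho^2}{n}=o(1),$$
where $B'$ is an independent copy of $B$. For both values of $j$, the observations are therefore within total variation $o(1)$ of the null. The rule cannot succeed with probability $2/3$ for both. $\square$

**Proof of Theorem 4.** Petrank (1994) shows that the following is NP-hard for some constant $\delta_0\in(0,1)$. Given a family of triples on $3\rho$ elements, distinguish between

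- YES: there are $\rho$ pairwise disjoint triples;
- NO: every family of pairwise disjoint triples has size at most $(1-\delta_0)\rho$.

Let $K=\lceil7/\delta_0\rceil$ and $c_0=4e^{-4K}$. Take two instances $J_1,J_2$ on disjoint element sets. Replacing each by suitably many disjoint copies preserves YES and NO, so we may assume that they have the same $\rho\ge K$.

*Construction.* Set $p_a=0$, $p_d=1-K/(3\rho)$ and $a=p_d^{3\rho}$. Then $e^{-2K}\le a\le e^{-K}$ and $a^{\delta_0/3}\le1/8$.

Create a node for every element, with an edge to $v$. Create a node for every triple, joined to each of its elements by $M$ directed paths of length two through new nodes. Choose $M=O(\rho^2\log\rho)$ so that $3\rho\,(1-(1-p_d)^2)^M\le a^2$. The attack surface consists of the triple nodes.

Features lie in $\mathbb R^4$, with unit vectors $e_1,\dots,e_4$. In $G'$, the elements of $J_j$ have feature $e_j$ and all other nodes have feature $0$. The GNN takes coordinatewise maxima for three layers, so $v$ learns which unit vectors reach it. It outputs $1$ if $e_3$ arrives, and otherwise $2$ if $e_4$ arrives. If neither arrives, it outputs $2$ if $e_1$ arrives and $1$ if not.

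*The promise.* Suppose $J_j$ is a YES instance and the other is a NO instance. Obtain $G$ from $G'$ by placing $e_{2+j}$ on $\rho$ disjoint triples of $J_j$. Then $G'\in\mathcal B_\rho(G)$.

With probability at least $1-a^2$, every element of $J_j$ retains a path from its chosen triple. Consider this event. If an edge from an element of $J_j$ to $v$ is kept, then $e_{2+j}$ arrives and the output is $j$. If at least one edge into $v$ is kept, but all kept ones come from the other instance, the output is again $j$. All $6\rho$ edges into $v$ are deleted with probability $a^2$. Hence $g_v(G)=j$ and $\gamma(G)\ge1-4a^2$.

Next, list any family of at most $2\rho$ triples. Those that contribute three new elements are pairwise disjoint, so there are at most $(2-\delta_0)\rho$ of them. The family therefore covers at most $4\rho+(2-\delta_0)\rho=(6-\delta_0)\rho$ elements. Deleting the edges from these elements to $v$ intercepts all its messages, so
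$$1-\Delta_{2\rho}\ge a^{2-\delta_0/3}\ge8a^2 .$$
It follows that $\gamma(G)\ge\Delta_{2\rho}+4a^2\ge\Delta_{2\rho}+c_0$.

*Deciding satisfiability.* The graph $G'$ is constructed without knowing $j$. An algorithm as in the theorem therefore identifies the YES instance in any pair of one YES and one NO instance. Repetition makes its error exponentially small.

Given a Boolean formula, fix its variables one at a time. At each step, reduce the two restricted formulas to instances $J_1,J_2$ and follow the algorithm's answer. If the current formula is satisfiable, the chosen restriction is satisfiable with high probability, since either both restrictions are or the algorithm finds the one that is. Accept only if the final assignment satisfies the formula. This places SAT in RP. $\square$
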